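# Input-Output Continuity of Barrier-Based Model Predictive Control: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental stability margin that a barrier of weight $\mu$ gives to model predictive control (MPC) is determined up to constant factors. The setting is an open-loop stable linear plant with hard convex input constraints and a self-concordant barrier. With the Lyapunov terminal weight, every design is globally incrementally stable along arbitrary bounded previewed references, provided that disturbances are at most $c\sqrt\mu$ and the horizon is at least of order $\log(1/\mu)$. The rate and gain are independent of $\mu$, the horizon and the constraints. For any horizon and time-invariant constraints, a Zames–Falb multiplier gives incremental stability if the exogenous signal moves by at most $c\sqrt\mu$ per sample. For box constraints and the logarithmic barrier, a converse is proved in terms of a joint spectral radius. If it is below one, there is no threshold. If it is above one, both thresholds have exact order $\sqrt\mu$ as $\mu\to0$, and both are zero for conventional MPC. An explicit example shows that the logarithmic horizon cannot be avoided. In that example, no continuous approximation of the MPC law trades accuracy for margin better than the barrier, up to a constant.

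## I. Introduction

Input-constrained model predictive control (MPC) can be analyzed as a linear system in feedback with a static nonlinearity. This nonlinearity admits Zames–Falb (ZF) multipliers [1], with more freedom when the constraints are staged [2]. Petsagkourakis, Heath, Carrasco and Theodoropoulos [3] extended the analysis to barrier-based MPC [4], [5]. They showed that a barrier of weight $\mu$ lowers the maximum slope of the controller, and so enlarges the certified stability region. This effect is of order $\mu$, and conventional MPC obtains the same slope by raising its input weight. It does not settle whether a barrier provides robustness that conventional MPC lacks.

Zames [6] asked two things of a stable feedback system: bounded responses, and continuous dependence on the inputs. Dynamic multipliers give only the first [7], [8]. A loop that passes the ZF test can have several periodic responses to the same forcing [8], [10]. Heath and Carrasco [9] proved insensitivity to noise about constant signals, and asked about slowly moving ones.

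For MPC, Shima, Gokhale, Davydov and Bullo [11] recently gave linear matrix inequalities that are sufficient for contraction; see [12] for dynamic multipliers in the same framework. Their test for hard input constraints treats all convex regularizers alike, so it cannot distinguish a barrier from an indicator function. Pfrommer et al. [13] showed that barrier MPC approximates conventional MPC to order $\sqrt\mu$, with second derivatives of order $1/\sqrt\mu$. Their local incremental stability property compares a perturbed trajectory with an unperturbed one. Uniqueness of the response to a persistent disturbance requires comparing two perturbed trajectories.

In this paper we show that the barrier provides continuity, and that it does so on the scale $\sqrt\mu$. All results concern open-loop stable plants with hard input constraints.

1. With the Lyapunov terminal weight, barrier MPC is globally incrementally stable if disturbances and forecast revisions are at most $c\sqrt\mu$ and the horizon is at least of order $\log(1/\mu)$. There is no matrix inequality to check, and previewed references may be fast and infeasible (Theorem VI.1).
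2. For time-invariant constraints, the ZF condition of [3] implies finite incremental gain for signals that move by at most $c\sqrt\mu$ per sample. Here the horizon is arbitrary, and the linear plant may differ from the model by as much as the multiplier allows (Theorem VI.2).
3. For box constraints, every design whose active-set matrices have joint spectral radius above one loses incremental stability under signals of size $C\sqrt\mu$. Without the barrier it loses it under arbitrarily small signals (Theorem VII.1).
4. In an explicit example, conventional MPC has three equilibria under an arbitrarily small constant disturbance, for every horizon $N\ge5$. So does every continuous feedback sufficiently close to it (Theorem VIII.1).

The mechanism behind the first result is as follows. The Jacobian of the MPC law is the first gain of a linear-quadratic problem whose input weights are the Hessians along the current plan. If successive plans agree, these gains come from one Riccati recursion, and their product is stable. An active set can jump under any disturbance, which destroys this agreement. A self-concordant Hessian changes little until the disturbance reaches $\sqrt\mu$.

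Several tools have precedents. The Hessian of the optimal cost is used to study contraction in [14]. Exponential decay of sensitivity along the horizon is studied in [15]. The frozen-time argument in Theorem VI.2 is classical [16].

Sections II–IV give the notation, the formulation and the background. Section V establishes properties of barrier MPC, and Section VI derives the sufficient conditions. Section VII proves the converse. Section VIII treats unstructured uncertainty and gives examples, and Section IX concludes.

## II. Notation

The Euclidean norm is $|\cdot|$, and $|x|_M^2=x^\top Mx$. For a matrix, $\|M\|$ is the spectral norm, $\rho(M)$ is the spectral radius, and $\operatorname{He}M=M+M^*$. The $\ell_p$ norm of a signal is $\|\cdot\|_p$. For stacked vectors $U=(u_0,\dots,u_{N-1})$ and $V$, and $\gamma\in(0,1)$, we write

$$EU=u_0,\qquad \langle U,V\rangle_\gamma=\sum_i\gamma^{2i}u_i^\top v_i,\qquad \|U\|_\gamma^2=\langle U,U\rangle_\gamma .$$

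The positive constants $c$ and $C$ may change from line to line. For the loop (1), (3) below, they depend only on $(A,B,Q,R)$ unless stated otherwise. For the loop (6), they depend only on $(\mathcal A,\mathcal B,\mathcal C,H)$ and the multiplier. They never depend on $\mu$, the barrier or the signals.

## III. Formulation of Barrier MPC

Consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\tag{1}$$

where $u_k\in\mathbb R^m$ and $A$ is Schur stable. The controller knows $x_k$, which may be an observer state, but does not know $w_k$.

**Definition 1.** A *barrier* on a nonempty bounded open convex set $\mathcal U$ is a convex $C^3$ function $F$ that tends to $+\infty$ at the boundary and satisfies

$$|\nabla^3F(u)[h,h,h]|\le2|h|_{\nabla^2F(u)}^3 .$$

It has *parameter* $\vartheta$ if $\nabla F(u)^\top(v-u)\le\vartheta$ for all $u,v\in\mathcal U$.

Logarithmic barriers for linear and convex quadratic constraints are of this kind, as are their gradient-recentered and weight-recentered versions.

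At time $k$ the input must lie in a set $\mathcal U_k\subset\{u:|u|\le D\}$ with barrier $F_k$. These sets are known over the horizon. Let $Q\succeq0$ and $R\succ0$, and let $P=A^\top PA+Q$ be the Lyapunov terminal weight [17]. The controller minimizes

$$\sum_{i=0}^{N-1}\Big(\tfrac12|\hat x_i|_Q^2+\tfrac12|\hat u_i|_R^2+s_{i|k}^\top\hat u_i+\mu F_{k+i}(\hat u_i)\Big)+\tfrac12|\hat x_N|_P^2\tag{2}$$

subject to $\hat x_0=x_k$ and $\hat x_{i+1}=A\hat x_i+B\hat u_i$. The *forecast* $s_k=(s_{0|k},\dots,s_{N-1|k})$ collects all linear terms, such as references and prices.

Eliminating the states gives the plan $U_k=(u_{0|k},\dots,u_{N-1|k})$ and the input $u_k=EU_k$, where

$$U_k=\phi_k(-Sx_k-s_k),\qquad 
\phi_k(\theta)=\arg\min_U\ \tfrac12U^\top HU-\theta^\top U+\mu\sum_iF_{k+i}(u_i).\tag{3}$$

The blocks of $H$ and $S$ are $H_{ij}=h_{i-j}$ and $S_i=B^\top PA^{i+1}$, with

$$h_0=R+B^\top PB,\qquad h_j=h_{-j}^\top=B^\top PA^jB\quad(j\ge1).\tag{4}$$

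The value $\mu=0$ denotes *conventional MPC*, in which the barrier is replaced by the constraint $u_i\in\overline{\mathcal U}_{k+i}$.

Let $\gamma<1$ be the constant of Lemma V.1 below. The *forecast revision* $\sigma_k$ and the *innovation* $\epsilon_k$ are

$$\sigma_k^2=\sum_{i=0}^{N-2}\gamma^{2i}|s_{i|k+1}-s_{i+1|k}|^2,\qquad \epsilon_k=|w_k|+\sigma_k.\tag{5}$$

The innovation measures only what the controller failed to predict. It does not limit the size or speed of a correctly previewed signal.

We also consider the Lur'e loop

$$\xi_{k+1}=\mathcal A\xi_k+\mathcal BU_k,\qquad U_k=\phi(\theta_k),\qquad\theta_k=\mathcal C\xi_k+d_k.\tag{6}$$

Here $\mathcal A$ is Schur stable, and $\phi$ is as in (3), with any $H\succ0$ and a time-invariant barrier. We put $G(z)=\mathcal C(zI-\mathcal A)^{-1}\mathcal B$. The linear part may contain an observer and a plant that differs from the model. For constant constraints and $w=0$, the loop (1), (3) is the case $(\mathcal A,\mathcal B,\mathcal C,d)=(A,BE,-S,-s)$.

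**Definition 2.** A loop is *incrementally stable* for a given exogenous signal if the following holds for every bounded set of initial states. There are $K$ and $\lambda<1$ such that any two solutions starting in that set satisfy $|x_k-x_k'|\le K\lambda^k|x_0-x_0'|$ for all $k$.

## IV. Background

### A. Self-Concordance

A barrier satisfies [18, Appendix 1]

$$|\nabla^3F(u)[h,h,v]|\le2|h|^2_{\nabla^2F(u)}\,|v|_{\nabla^2F(u)}.\tag{7}$$

A sum of barriers in separate variables is a barrier on the product set.

### B. Joint Spectral Radius

The joint spectral radius of a finite set of matrices is $\hat\rho=\lim_{T\to\infty}\max\|A_1\cdots A_T\|^{1/T}$, where the maximum is over all products of $T$ members. If $\hat\rho<1$, all members are contractions in a common norm [19]. If $\hat\rho>1$, some finite product has spectral radius above one [20].

### C. Zames–Falb Multipliers

Let $\mathcal N$ be the class of maps

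$$\psi(\theta)=\arg\min_U\ \tfrac12U^\top HU-\theta^\top U+\sum_ib_i(u_i),$$

where each $b_i$ is closed and convex with $b_i(0)=\min b_i=0$.

The *ZF condition* for (6) requires a multiplier $M=\operatorname{diag}(M_0I,\dots,M_{N-1}I)$ such that

$$\operatorname{He}\big[M(z)(H-G(z))\big]\succ0\quad\text{for }|z|=1.\tag{8}$$

Each $M_i(z)=1-\sum_{j\ne0}a_{ij}z^{-j}$ is a finite sum with $a_{ij}\ge0$ and $\sum_ja_{ij}<1$.

The next lemma is a uniform version of the stability result in [2], [3].

**Lemma IV.1.** *Under (8), there are $C_*$ and $\lambda_*<1$ such that, for every $\psi\in\mathcal N$, the solutions of $\xi_{k+1}=\mathcal A\xi_k+\mathcal B\psi(\mathcal C\xi_k)$ satisfy $|\xi_k|\le C_*\lambda_*^k|\xi_0|$.*

*Proof.* See Appendix A. ∎

## V. Properties of Barrier MPC

The first lemma localizes the optimization along the horizon. It uses stagewise multipliers, as in [3], [11], with geometrically decreasing weights.

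**Lemma V.1.** *There is $\gamma\in(\rho(A),1)$, depending only on $(A,B,Q,R)$, such that the following hold for every $N$ and every $\mu\ge0$.*

*(a) $\langle V,HV\rangle_\gamma\ge c\|V\|_\gamma^2$, $\|HV\|_\gamma\le C\|V\|_\gamma$ and $\|Sx\|_\gamma\le C|x|$.*

*(b) $\|\phi_k(\theta)-\phi_k(\theta')\|_\gamma\le C\|\theta-\theta'\|_\gamma$.*

*(c) If the barriers have parameter $\vartheta$, then $\phi_k(\theta)$ differs from its conventional counterpart by at most $C\sqrt{\vartheta\mu}$ in $\|\cdot\|_\gamma$.*

*Proof.* (a) We have $H\succeq I\otimes R$, and $\|H\|\le\sum_{j\in\mathbb Z}\|h_j\|$. With $T=\operatorname{diag}(\gamma^iI)$,

$$\|THT^{-1}-H\|\le\sum_{j\in\mathbb Z}|\gamma^j-1|\,\|h_j\|.$$

Since $h_j$ decays geometrically, the right side tends to zero as $\gamma\uparrow1$. Fix $\gamma>\rho(A)$ for which it is at most $\lambda_{\min}(R)/2$. The first two bounds follow, and the third holds because $A$ is Schur stable.

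(b) Let $U$ and $U'$ be the two minimizers. The block $(\theta-HU)_i$ equals $\mu\nabla F_{k+i}(u_i)$, or is a normal vector to the constraint set if $\mu=0$. Monotonicity gives

$$(u_i-u_i')^\top\big(\theta-\theta'-H(U-U')\big)_i\ge0 .$$

Multiply by $\gamma^{2i}$, sum over $i$, and use (a).

(c) Let $U$ be the barrier minimizer and $V$ the conventional one. Their optimality conditions give

$$(HU-\theta)_i^\top(u_i-v_i)\le\mu\vartheta,\qquad (HV-\theta)_i^\top(u_i-v_i)\ge0.$$

Subtracting and summing with weights gives $c\|U-V\|_\gamma^2\le\mu\vartheta/(1-\gamma^2)$. ∎

The second lemma is the source of the scale $\sqrt\mu$. It controls the Hessian by the change in the gradient, and therefore stays useful arbitrarily close to the boundary.

**Lemma V.2.** *Let $g(u)=\frac12|u|_R^2+\mu F(u)$, where $R\succ0$, $\mu>0$ and $F$ is a barrier on $\mathcal U$. For all $u,u'\in\mathcal U$,*

$$\nabla^2g(u')\preceq\exp\Big(\frac{2}{\sqrt\mu}\,|\nabla g(u')-\nabla g(u)|_{R^{-1}}\Big)\nabla^2g(u).\tag{9}$$

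*Proof.* The map $\nabla g$ is a diffeomorphism from $\mathcal U$ onto the whole space. Put $e=\nabla g(u')-\nabla g(u)$, and define

$$u(t)=(\nabla g)^{-1}(\nabla g(u)+te),\qquad W(t)=\nabla^2g(u(t)).$$

Then $\dot u=W^{-1}e$. Since $W\succeq R$, we have $|\dot u|_W=|e|_{W^{-1}}\le|e|_{R^{-1}}$. Since $W\succeq\mu\nabla^2F$, (7) gives

$$\Big|\frac{d}{dt}|h|_W^2\Big|=\mu\,|\nabla^3F[h,h,\dot u]|\le\frac{2}{\sqrt\mu}\,|e|_{R^{-1}}|h|_W^2 .$$

Integrate over $[0,1]$. ∎

The Jacobian of $\phi$ in (6) is

$$\Phi(\theta)=\big(H+\mu\operatorname{diag}(\nabla^2F(u_i))\big)^{-1},\qquad U=\phi(\theta).$$

It satisfies $0\prec\Phi\preceq H^{-1}$. Applying the lemma in both directions to the whole plan, with $H$ in place of $R$, gives

$$\|\Phi(\theta)-\Phi(\theta')\|\le C\min\{1,|\theta-\theta'|/\sqrt\mu\}.\tag{10}$$

For logarithmic barriers, bounds of the same orders as (10) and Lemma V.1(c) are proved in [13].

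Now put $g_k(u)=\frac12|u|_R^2+\mu F_k(u)$ and $p_{i|k}=\nabla g_{k+i}(u_{i|k})$. The next lemma compares what two successive plans assign to the same absolute time.

**Lemma V.3.** *For $\mu>0$ and $0\le i\le N-2$, every solution of (1), (3) satisfies*

$$\gamma^i|p_{i|k+1}-p_{i+1|k}|\le C(\epsilon_k+D\gamma^N).$$

*Proof.* Let $U'=(u_{1|k},\dots,u_{N-1|k})$ and $U''=(u_{0|k+1},\dots,u_{N-2|k+1})$. By (4), both satisfy the optimality conditions of (3) with horizon $N-1$ and barriers $F_{k+1},\dots,F_{k+N-1}$. The respective parameters are

$$\theta_i'=-S_i(Ax_k+Bu_k)-s_{i+1|k},\qquad
\theta_i''=-S_ix_{k+1}-s_{i|k+1}-h_{i-N+1}\,u_{N-1|k+1}.$$

Since $\gamma>\rho(A)$,

$$\sum_{i=0}^{N-2}\gamma^{2i}\|h_{i-N+1}\|^2\le\gamma^{2N-2}\sum_{j\ge1}\gamma^{-2j}\|h_j\|^2\le C\gamma^{2N}.$$

Hence $\|\theta''-\theta'\|_\gamma\le C(\epsilon_k+D\gamma^N)$. At an optimum of (3), the stacked gradients of the functions $g$ equal $\theta-(H-I\otimes R)U$. Lemma V.1(a) and (b) finish the proof. ∎

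The last lemma constructs the contraction metric. Let $\mathbf W=(W_0,\dots,W_{n-1})$ be a list of weights $W_i\succeq R$, with $n\ge0$. Define $\mathcal P(\mathbf W)$ by

$$|\zeta_0|^2_{\mathcal P(\mathbf W)}=\min_{v}\ \sum_{i=0}^{n-1}\big(|\zeta_i|_Q^2+|v_i|_{W_i}^2\big)+|\zeta_n|_P^2,\qquad\zeta_{i+1}=A\zeta_i+Bv_i.\tag{11}$$

The choice $v=0$ shows that $0\preceq\mathcal P(\mathbf W)\preceq P$. Let $\mathbf W^+$ be the list with its first entry removed.

**Lemma V.4.** *There are $Y\succ0$, $\Gamma\ge1$ and $\lambda_0\in(0,1)$, depending only on $(A,B,Q,R)$, such that $Z(\mathbf W)=Y+\mathcal P(\mathbf W)$ has the following properties.*

*(a) $Y\preceq Z(\mathbf W)\preceq\Gamma Y$.*

*(b) If $n\ge1$, the optimal trajectory of (11) satisfies $|\zeta_1|_{Z(\mathbf W^+)}\le\lambda_0|\zeta_0|_{Z(\mathbf W)}$.*

*(c) Let $L\ge1$ and $\delta\ge0$. If $\mathbf W'$ has at least $n$ entries and $W_i'\preceq e^\delta W_i$ for $i<\min(L,n)$, then*

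$$Z(\mathbf W')\preceq(e^\delta+\Gamma\lambda_0^{2L})\,Z(\mathbf W).$$

*Proof.* As in [21], a storage function compensates for a singular $Q$. Let $Y$ be a small multiple of the solution of $X=A^\top XA+I$. Then, for some $a>0$,

$$|A\zeta+Bv|_Y^2-|\zeta|_Y^2\le-a|\zeta|^2+|v|_R^2 .$$

Choose $\Gamma$ with $Y+P\preceq\Gamma Y$. This gives (a).

Dynamic programming gives

$$|\zeta_1|^2_{\mathcal P(\mathbf W^+)}=|\zeta_0|^2_{\mathcal P(\mathbf W)}-|\zeta_0|_Q^2-|v_0|_{W_0}^2 .$$

Adding the storage inequality gives $|\zeta_1|^2_{Z(\mathbf W^+)}\le|\zeta_0|^2_{Z(\mathbf W)}-a|\zeta_0|^2$. Together with (a), this proves (b).

For (c), apply the $\mathbf W$-optimal inputs for $\min(L,n)$ steps and zero afterwards, and evaluate the cost with the weights $\mathbf W'$. If $n\le L$, this cost is at most $e^\delta|\zeta_0|^2_{\mathcal P(\mathbf W)}$. Otherwise it is at most that quantity plus $|\zeta_L|_P^2$. By (a) and (b),

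$$|\zeta_L|_P^2\le\Gamma|\zeta_L|_Y^2\le\Gamma\lambda_0^{2L}|\zeta_0|^2_{Z(\mathbf W)}.$$

Adding $|\zeta_0|_Y^2$ proves (c). ∎

## VI. Continuity of Barrier MPC

### A. Previewed Signals

**Theorem VI.1.** *There are $\lambda_1\in(0,1)$ and $C$ with the following property, for every $N\ge1$, every $\mu>0$ and every choice of barriers. Consider two solutions of (1), (3), generated by $(x_0,w,s)$ and $(x_0',w',s')$. Suppose that both innovations are bounded by a sequence $\bar\epsilon_k$, and put*

$$\Psi_{k,j}=\lambda_1^{k-j}\exp\Big(C\sum_{i=j}^{k-1}\min\Big\{1,\frac{\bar\epsilon_i+D\gamma^N}{\sqrt\mu}\Big\}\Big).$$

*Then*

$$|x_k-x_k'|\le C\Psi_{k,0}|x_0-x_0'|+C\sum_{j<k}\Psi_{k,j+1}\big(|w_j-w_j'|+\|s_j-s_j'\|_\gamma\big).\tag{12}$$

*In particular, there is $c>0$ such that $\Psi_{k,j}\le\lambda^{k-j}$, with $\lambda=\sqrt{\lambda_1}$, whenever*

$$\sup_k\bar\epsilon_k+D\gamma^N\le c\sqrt\mu.\tag{13}$$

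*Proof.* First consider one solution. Put

$$W_{i|k}=\nabla^2g_{k+i}(u_{i|k}),\qquad\mathbf W_k=(W_{0|k},\dots,W_{N-1|k}),\qquad Z_k=Z(\mathbf W_k).$$

Differentiating the optimality conditions of (3) with respect to $x_k$ gives the optimality conditions of (11) for the list $\mathbf W_k$. The Jacobian $A_k=\partial x_{k+1}/\partial x_k$ therefore maps $\zeta_0$ to the optimal $\zeta_1$. By Lemma V.4(b),

$$|A_k\zeta|_{Z(\mathbf W_k^+)}\le\lambda_0|\zeta|_{Z_k}.$$

Fix $L$ so large that $\lambda_1^2:=\lambda_0^2(1+\Gamma\lambda_0^{2L})<1$. The weights $W_{i|k+1}$ and $W_{i+1|k}$ are Hessians of the same function $g_{k+1+i}$. Lemmas V.2 and V.3 give, for $i<\min(L,N-1)$,

$$W_{i|k+1}\preceq e^{\delta_k}W_{i+1|k},\qquad\delta_k=C\gamma^{-L}\,\frac{\epsilon_k+D\gamma^N}{\sqrt\mu}.$$

By Lemma V.4(a) and (c),

$$Z_{k+1}\preceq\min\{\Gamma,\ e^{\delta_k}+\Gamma\lambda_0^{2L}\}\,Z(\mathbf W_k^+).$$

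Combining the estimates gives

$$|A_k\zeta|^2_{Z_{k+1}}\le\lambda_1^2\min\{\Gamma,e^{\delta_k}\}\,|\zeta|_{Z_k}^2 .$$

All the matrices $Z_k$ lie between $Y$ and $\Gamma Y$. Hence $\|A_{k-1}\cdots A_j\|\le C\Psi_{k,j}$.

Now join $(x_0,w,s)$ to $(x_0',w',s')$ by a straight segment. The innovation is a seminorm in $(w,s)$, so it is bounded by $\bar\epsilon_k$ along the segment. The derivative of the solution along the segment satisfies

$$\dot x_{k+1}=A_k\dot x_k+\dot w_k+e_k,$$

where $|e_k|\le C\|\dot s_k\|_\gamma$ by Lemma V.1(b). Variation of constants and integration give (12). The last assertion follows by taking $c$ small. ∎

**Corollary 1.** *In place of the terms $s_{i|k}^\top\hat u_i$, let (2) contain the stage terms $q_{k+i}^\top\hat x_i+r_{k+i}^\top\hat u_i$ and the terminal term $f_{k+N}^\top\hat x_N$. Let $r$ be arbitrary, and let $|q_k|,|f_k|\le D_q$. If $\mu>0$ and*

$$\|w\|_\infty+(D+D_q)\gamma^N\le c\sqrt\mu,$$

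*then any two solutions satisfy $|x_k-x_k'|\le C\lambda^k|x_0-x_0'|$. If all the data have a common period, there is exactly one solution of that period, and it attracts all others.*

*Proof.* Eliminating the states gives a forecast with

$$s_{i|k+1}-s_{i+1|k}=B^\top(A^\top)^{N-2-i}\big(q_{k+N}+A^\top f_{k+N+1}-f_{k+N}\big).$$

As in Lemma V.3, $\sigma_k\le CD_q\gamma^N$, so Theorem VI.1 applies. In the periodic case, some iterate of the period map is a contraction. ∎

**Remark 1.** Tracking of a bounded reference corresponds to $q_k=-Qx_k^{\rm ref}$ and $f_k=-Px_k^{\rm ref}$. The reference need not be feasible, and the constraints may be active at all times. The minimum in $\Psi_{k,j}$ shows that an isolated large innovation, such as an unannounced set-point change, costs only a bounded factor.

### B. Slow Signals and Zames–Falb Multipliers

Theorem VI.1 needs a good forecast. The next theorem instead needs a multiplier, and it allows short horizons and large mismatch.

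**Theorem VI.2.** *Suppose that (6) satisfies the ZF condition (8). There are $c_1>0$, $\lambda<1$ and $C$ such that the following holds for every $\mu>0$ and every barrier.*

*For each constant $d$, the loop has a unique equilibrium $\bar\xi(d)$. Let $\mathcal E\ge0$, and suppose that each of two solutions satisfies*

$$|\xi_0-\bar\xi(d_0)|^2\le\mu\mathcal E,\qquad\sum_{i=j}^{k-1}|d_{i+1}-d_i|^2\le\mu\big(c_1(k-j)+\mathcal E\big)\quad\text{for all }j<k.\tag{14}$$

*Then*

$$|\xi_k-\xi_k'|\le Ce^{C\mathcal E}\Big(\lambda^k|\xi_0-\xi_0'|+\sum_{j\le k}\lambda^{k-j}|d_j-d_j'|\Big).\tag{15}$$

*In particular, the loop is incrementally stable for every $d$ with $\sup_k|d_{k+1}-d_k|\le\sqrt{c_1\mu}$.*

*Proof.* Fix $T$ with $C_*\lambda_*^T\le1/4$. Throughout we use that $\phi$ has Lipschitz constant $\|H^{-1}\|$.

*Frozen systems.* For constant $d$, Brouwer's theorem applied to $U\mapsto\phi(G(1)U+d)$ gives an equilibrium. Centering $\phi$ at this equilibrium gives a member of $\mathcal N$. By Lemma IV.1, the equilibrium is unique, and $T$ steps reduce the distance to it by a factor of four.

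Start the loop with input $d'$ at $\bar\xi(d)$. After $T$ steps the state is within $C|d-d'|$ of $\bar\xi(d)$, and within $\frac14|\bar\xi(d)-\bar\xi(d')|$ of $\bar\xi(d')$. Hence $\bar\xi$ has Lipschitz constant at most $C$.

For each $\theta$, the linear map $\Phi(\theta)$ also belongs to $\mathcal N$, with quadratic $b_i$. Therefore $\mathcal A(\theta)=\mathcal A+\mathcal B\Phi(\theta)\mathcal C$ satisfies $\|\mathcal A(\theta)^T\|\le1/4$.

*Blocks of length $T$.* For a solution satisfying (14), put

$$e_\ell=|\xi_{\ell T}-\bar\xi(d_{\ell T})|,\qquad\beta_\ell=\sum_{i=\ell T}^{\ell T+T-1}|d_{i+1}-d_i| .$$

Comparison with the system frozen at $d_{\ell T}$ gives

$$e_{\ell+1}\le\tfrac14e_\ell+C\beta_\ell,\qquad|\theta_i-\theta_{\ell T}|\le C(e_\ell+\beta_\ell)\quad(\ell T\le i<\ell T+T).$$

By (10), the product of the Jacobians $\mathcal A(\theta_i)$ over the block has norm at most

$$\frac14+C\,\frac{e_\ell+\beta_\ell}{\sqrt\mu}\le\frac12\exp\Big(C\,\frac{(e_\ell+\beta_\ell)^2}{\mu}\Big).$$

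The recursion $e_{\ell+1}^2\le\frac18e_\ell^2+C\beta_\ell^2$ and (14) give $e_\ell^2\le C\mu(c_1+\mathcal E)$ for all $\ell$. Summing the same recursion over any $n\ge1$ consecutive blocks then gives

$$\sum(e_\ell+\beta_\ell)^2\le C\mu(c_1n+\mathcal E),$$

with $C$ independent of $c_1$. Choose $c_1$ small. Since incomplete blocks cost a constant factor,

$$\|\mathcal A(\theta_{k-1})\cdots\mathcal A(\theta_j)\|\le Ce^{C\mathcal E}\lambda^{k-j}.$$

*Interpolation.* Interpolate $d$ and $\xi_0-\bar\xi(d_0)$ linearly between the two solutions. This preserves (14). The initial state follows a Lipschitz path with speed at most $C(|\xi_0-\xi_0'|+|d_0-d_0'|)$. Variation of constants and integration give (15). ∎

**Remark 2.** For barrier nonlinearities, this extends the multiplier guarantees of [9] to slowly moving signals, in the strong form of a finite incremental gain. The theorem also covers fast signals of finite energy. Starting from equilibrium, the input-output map is Lipschitz on every $\ell_2$ ball of radius $r$ about a constant signal, with constant $Ce^{Cr^2/\mu}$.

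## VII. Necessity for Box Constraints

In this section

$$\mathcal U=(0,1)^m,\qquad F(u)=-\sum_{j=1}^m\log\big(u^{(j)}(1-u^{(j)})\big).\tag{16}$$

Any box takes this form after scaling the inputs and moving the operating point to a vertex.

For a subset $\pi$ of the $Nm$ coordinates, let $H_\pi^+$ be the inverse of the corresponding principal submatrix of $H$, padded with zeros. The matrix

$$\mathcal A_\pi=\mathcal A+\mathcal BH_\pi^+\mathcal C$$

is the Jacobian of the conventional loop when exactly the coordinates in $\pi$ are unconstrained. Let $\hat\rho$ be the joint spectral radius of these matrices. For the loop (1), (3) with horizon $N$, denote it by $\hat\rho_N$.

**Theorem VII.1.** *Consider (6) with the constraints (16).*

*(a) If $\hat\rho<1$, the loop is incrementally stable for every $\mu\ge0$ and every exogenous signal. The same holds for (1), (3) if $\hat\rho_N<1$.*

*(b) If $\hat\rho>1$, there are $C$ and $\mu_0>0$ with the following property. For every $\mu\in(0,\mu_0]$, some periodic $d$ with entries bounded by $C\sqrt\mu$ produces an exponentially unstable periodic solution. For $\mu=0$, there are arbitrarily small such signals.*

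*(c) For (1), (3) with $w=0$, if $\hat\rho_{N_0}>1$, then the conclusions of (b) hold for all $N\ge N_0$, with constants independent of $N$.*

*Proof.* (a) For diagonal $\Lambda\succeq0$, the matrix $(H+\Lambda)^{-1}$ lies in the convex hull of the $H_\pi^+$; compare [13, Lemma 4.6]. Indeed, let one diagonal entry of $\Lambda$ increase from $0$ to $\infty$. By the Sherman–Morrison formula, the inverse moves along a line segment, ending at the padded inverse with that coordinate deleted. Induction over the coordinates proves the claim.

For $\mu>0$, every closed-loop Jacobian is therefore a convex combination of the $\mathcal A_\pi$. For $\mu=0$, the closed-loop map is continuous and piecewise affine, with linear parts among the $\mathcal A_\pi$. In both cases it is a contraction in the common norm of Section IV-B. An additive disturbance does not change the Jacobians.

(b) Choose a periodic sequence $\pi_k$ such that the product of the $\mathcal A_{\pi_k}$ over one period has spectral radius above one. Let $\tau\in(0,1)$ and $0<\sqrt\mu\le\tau/2$. Define a periodic plan $U_k$ whose entries are

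$$\sqrt\mu/\tau\ \text{ on }\pi_k,\qquad\sqrt\mu\,\tau\ \text{ elsewhere}.$$

Let $\xi_k$ be the periodic response of the linear part to this plan, and put

$$d_k=HU_k+\mu\big(\nabla F(u_{i|k})\big)_i-\mathcal C\xi_k.$$

Then $\xi_k$ is a periodic solution of (6). For a scalar $u\le1/2$, we have $|F'(u)|\le1/u$ and $u^{-2}\le F''(u)\le2u^{-2}$. Hence the entries of $d_k$ are at most $C\sqrt\mu/\tau$.

Let $\Lambda_k$ be the diagonal Hessian of the weighted barrier at $U_k$. Its entries are at most $2\tau^2$ on $\pi_k$ and at least $\tau^{-2}$ elsewhere. Let $V=(H+\Lambda_k)^{-1}y$, so that $|V|\le C|y|$. The rows of $(H+\Lambda_k)V=y$ outside $\pi_k$ show that the part of $V$ outside $\pi_k$ has norm at most $C\tau^2|y|$. The remaining rows then give

$$\|(H+\Lambda_k)^{-1}-H_{\pi_k}^+\|\le C\tau^2.\tag{17}$$

Fix $\tau$ small, independently of $\mu$. By continuity of the spectral radius, the Jacobian of the period map has an eigenvalue outside the unit circle.

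For $\mu=0$, take any $\varepsilon\in(0,1)$. Let $U_k$ equal $\varepsilon$ on $\pi_k$ and zero elsewhere. Choose $d_k$ so that $HU_k-\theta_k$ equals zero on $\pi_k$ and $\varepsilon$ elsewhere. Its entries are at most $C\varepsilon$. By strict complementarity, the closed-loop map is affine near the orbit, with Jacobians $\mathcal A_{\pi_k}$.

(c) Use the patterns $\pi_k$ of horizon $N_0$ for every $N\ge N_0$. By (4), the matrices $\mathcal A_{\pi_k}$ do not change. The norms of $H$, $H^{-1}$ and $S$, and the absolute row sums of $H$, are bounded independently of $N$. So are all constants in the proof of (b). ∎

Let $\epsilon^\star(\mu,N)$ be the supremum of the levels $\epsilon$ such that (1), (3) is incrementally stable for all $(w,s)$ with $\sup_k\epsilon_k\le\epsilon$. Let $\nu^\star(\mu)$ be the corresponding supremum for (6), with the condition $\sup_k|d_{k+1}-d_k|\le\nu$. An empty supremum is zero.

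**Corollary 2 (square-root law).** *Assume (16).*

*(a) Suppose that $\hat\rho_{N_0}>1$ for some $N_0$. Then $\epsilon^\star(0,N)=0$ for every $N\ge N_0$. For all sufficiently small $\mu>0$ and all $N\ge C\log(1/\mu)$,*

$$c\sqrt\mu\le\epsilon^\star(\mu,N)\le C\sqrt\mu .$$

*(b) Suppose that (8) holds and $\hat\rho>1$. Then $\nu^\star(0)=0$, and $c\sqrt\mu\le\nu^\star(\mu)\le C\sqrt\mu$ for all sufficiently small $\mu>0$.*

*Proof.* The lower bounds follow from Theorems VI.1 and VI.2. The signals in Theorem VII.1 have innovations and increments bounded by a constant times their largest entry. Differentiating the inequality of Definition 2 shows that it excludes an exponentially unstable periodic solution. ∎

## VIII. Robustness of Barrier MPC

### A. Unstructured Uncertainty

Let $y=C_yx^{\rm m}+\Delta(u)+v$, where $x^{\rm m}$ is the response of the model and $v$ includes the effect of an initial estimation error. Let $x_k$ be the state of an observer with gain $L_o$, where $A-L_oC_y$ is Schur stable. Then (1) holds with

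$$w=J(\Delta(u)+v),\qquad J(z)=L_o\big(I+C_y(zI-A)^{-1}L_o\big)^{-1}.\tag{18}$$

State feedback with uncertainty in the state equation is the case $J=I$.

**Corollary 3.** *Let $J$ be causal with a summable impulse response. Let $\Delta$ be causal, with $\Delta(0)=0$ and incremental gain at most $b$ in both $\ell_2$ and $\ell_\infty$. There are $c$ and $C$, depending only on $(A,B,Q,R,J)$, with the following property. If $b\le c$, $\mu>0$, and each of two solutions satisfies*

$$bD+\|v\|_\infty+\sup_k\sigma_k+D\gamma^N\le c\sqrt\mu,$$

*then*

$$\|u-u'\|_p\le C\big(|x_0-x_0'|+\|v-v'\|_p+\|s-s'\|_p\big),\qquad p\in\{2,\infty\}.$$

*Here each sample of $s$ is measured in $\|\cdot\|_\gamma$.*

*Proof.* Since $|u_k|\le D$, we have $|w_k|\le C(bD+\|v\|_\infty)$. Thus (13) holds. On every finite time interval, (12), Lemma V.1 and Young's convolution inequality give

$$\|u-u'\|_p\le C\big(|x_0-x_0'|+\|w-w'\|_p+\|s-s'\|_p\big).$$

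Also $\|w-w'\|_p\le C(b\|u-u'\|_p+\|v-v'\|_p)$. For small $b$, the term containing $u-u'$ can be absorbed on the left. ∎

### B. Example with Several Equilibria

Consider a finite impulse response plant with one input and eight states. Let $A$ be the downward shift and $B$ the first unit vector. Take the constraint (16), and

$$Q=\eta\eta^\top,\qquad\eta=(1,1,1,1,-1,-1,-1,-1)^\top,\qquad0<R\le\tfrac12 .$$

**Theorem VIII.1.** *For this design, $\hat\rho_5>1$. There are $c,\varepsilon_0>0$ and a vector $w^\circ$ such that the following hold for every $N\ge5$.*

*(a) Let $0<\varepsilon\le\varepsilon_0$, $s_{i|k}=5\varepsilon$ and $w_k=\varepsilon w^\circ$. Every continuous state feedback with values in $[0,1]$ that is uniformly within $c\varepsilon$ of the conventional MPC law has at least three closed-loop equilibria. The same is true if $w_k=\varepsilon w^\circ(1+u_k)$.*

*(b) Append three stable states with no quadratic weight. There are constant linear stage costs, bounded independently of $N$, for which the loop with $w=0$ has at least three equilibria whenever $0\le\sqrt\mu\le c\,8^{-N}$.*

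*Proof.* See Appendix B. ∎

Part (b) shows that the logarithmic horizon in Corollary 1 is necessary in general, even with an exact model. The second disturbance in part (a) is an error $\varepsilon w^\circ$ in the input matrix, when the physical input is $1+u\in[1,2]$. The order $\sqrt\mu$ is therefore also sharp for model mismatch.

**Remark 3.** By Lemma V.1(c) and Theorem VI.1, barrier MPC with a long horizon is within $\delta=C\sqrt\mu$ of the conventional law and tolerates disturbances of size $c\delta$. In this example, no continuous law within $\delta$ of the conventional one tolerates disturbances of size $C\delta$, for small $\delta$. The barrier thus achieves the best possible order.

**Remark 4.** The slope reduction of [3] cannot explain this margin. Take $R=1/4$ and $\mu\le1/32$. The modulus of strong convexity of $F$ is $8$. Conventional MPC with input weight $R+8\mu$ satisfies the same slope restriction as barrier MPC, yet Theorem VIII.1(a) applies to it. For $N\ge5$, no test using only convexity and this modulus can therefore recover Theorem VI.1.

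### C. Example Satisfying the ZF Condition

Let the controller minimize $\frac14(y_k^2+u_k^2)-d_ku_k$ over one step, under (16), for the plant $y_k=u_k-3u_{k-1}+\frac32u_{k-2}$. This is (6) with

$$H=1,\qquad G(z)=\tfrac32z^{-1}-\tfrac34z^{-2}.$$

For $z=e^{\mathrm j\omega}$,

$$\operatorname{Re}\big[(1-z)(H-G(z))\big]=(1-\cos\omega)\big(\tfrac74-\tfrac32\cos\omega\big).$$

This is positive except at $z=1$, where $H-G(1)=1/4$. Hence (8) holds with $M(z)=1-az$, for $a<1$ close to one.

Now let the input be constrained at time $0$ and unconstrained at times $1$ and $2$. The variations satisfy

$$\dot u_0=0,\qquad\dot u_1=-\tfrac34\dot u_{-1},\qquad\dot u_2=-\tfrac98\dot u_{-1}.$$

Thus $\hat\rho\ge(9/8)^{1/3}>1$, and Corollary 2(b) applies. The same multiplier certifies finite gain with and without the barrier, but only the barrier controller has a positive threshold $\nu^\star$.

## IX. Conclusion

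For stable linear plants with hard input constraints, a self-concordant barrier makes MPC incrementally stable against signals of order $\sqrt\mu$. This holds for innovations when the terminal weight is the Lyapunov one and the horizon is logarithmic. It holds for the increments of the exogenous signal when a ZF multiplier exists. For box constraints with $\hat\rho>1$, these orders are exact and conventional MPC has no such margin. The results suggest choosing $\mu$ proportional to the square of the expected prediction error.

The constants have not been optimized. The borderline case $\hat\rho=1$, a converse for general convex sets, relaxed barriers and state constraints are not treated here.

## Appendix A: Proof of Lemma IV.1

Consider an $\ell_2$ solution of $U=\psi(GU+d)$, extended by zero to negative times. Put $y=(G-H)U+d$, so that $y_{i,k}\in\partial b_i(u_{i,k})$.

Convexity gives $0\le b_i(u_{i,k})\le y_{i,k}^\top u_{i,k}$, so the sequence $b_i(u_{i,k})$ is summable. For every shift $j$,

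$$\sum_ky_{i,k}^\top(u_{i,k}-u_{i,k+j})\ge\sum_k\big(b_i(u_{i,k})-b_i(u_{i,k+j})\big)=0.$$

Hence $\langle U,My\rangle\ge0$ in $\ell_2$. By (8), $\|U\|_2\le C_1\|d\|_2$, with $C_1$ independent of $\psi$.

A homotopy in the manner of [22] shows that every $d\in\ell_2$ gives an $\ell_2$ solution. Add $\kappa|u|^2/2$ to each $b_i$. The resulting map stays in $\mathcal N$, and for large $\kappa$ the small gain theorem gives stability. Decreasing $\kappa$ by $t$ amounts to replacing $d$ by $d+tU$. By causality and the bound above, stability persists for $t\le1/(2C_1)$. Finitely many such steps reach $\kappa=0$.

An initial state acts as the input $d_k=\mathcal C\mathcal A^k\xi_0$. By time invariance, the tail sums $\Sigma_k=\sum_{i\ge k}|\xi_i|^2$ satisfy $\Sigma_k\le C|\xi_k|^2$. Thus $\Sigma_{k+1}\le(1-1/C)\Sigma_k$, which proves the lemma. ∎

## Appendix B: Proof of Theorem VIII.1

By (4), the $h_j$ are the autocorrelations of $\eta$, with $R$ added at lag zero:

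$$(h_0,\dots,h_7)=(8+R,\ 5,\ 2,\ -1,\ -4,\ -3,\ -2,\ -1),\qquad h_j=0\quad(j\ge8).$$

Also $S_ix=\sum_{j\ge1}h_{i+j}x^{(j)}$, and $(I-A)^{-1}B$ is the all-ones vector $\mathbf 1$. In particular, $S_0\mathbf 1=-4$ and $S_4\mathbf 1=-6$.

Let $\pi=\{0,4\}$. If only these two inputs are unconstrained, moving the state by $t\mathbf 1$ changes them according to

$$\begin{bmatrix}h_0&-4\\-4&h_0\end{bmatrix}\begin{bmatrix}\delta u_0\\\delta u_4\end{bmatrix}=t\begin{bmatrix}4\\6\end{bmatrix}.$$

Hence $\delta u_0=\beta t$, where

$$\beta=\frac{4h_0+24}{h_0^2-16}\ge\frac{232}{225}>1 .$$

The matrix determinant lemma gives $\det(I-\mathcal A_\pi)=1-\beta<0$. So $\mathcal A_\pi$ has a real eigenvalue above one, and $\hat\rho_5>1$.

*A common construction.* Let $U^\circ$ have ones at stages $0$ and $4$, and zeros elsewhere. Suppose that $x^\circ$ and $s^\circ$ make $\nu=HU^\circ+Sx^\circ+s^\circ$ satisfy

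$$\nu_0=\nu_4=0,\qquad\nu_i\ge1\quad(i\notin\pi).\tag{19}$$

Then $U^\circ$ is the minimizer over $U\ge0$. There is $t_0\in(0,1)$, independent of $N$, such that for $|t|\le t_0$ the minimizer at the state $x^\circ+t\mathbf 1$ has the same support. Its first entry is $1+\beta t$.

Put $w^\circ=(I-A)x^\circ-B$, and use $s=\varepsilon s^\circ$ and $w=\varepsilon w^\circ$. The problem over $U\ge0$ is positively homogeneous, and the upper bounds are inactive at these scaled minimizers for $\varepsilon\le\varepsilon_0$. A constant input $\bar u$ produces the steady state

$$x(\bar u)=\varepsilon x^\circ+(\bar u-\varepsilon)\mathbf 1 .$$

The conventional law $\kappa_0$ therefore satisfies

$$\kappa_0(x(\bar u_\pm))-\bar u_\pm=\pm(\beta-1)t_0\varepsilon,\qquad\bar u_\pm=(1\pm t_0)\varepsilon.\tag{20}$$

Let $\kappa$ be continuous, with values in $[0,1]$, and within $(\beta-1)t_0\varepsilon/2$ of $\kappa_0$. The function $\kappa(x(\bar u))-\bar u$ is nonnegative at $0$, negative at $\bar u_-$, positive at $\bar u_+$, and nonpositive at $1$. It has at least three zeros, and each gives an equilibrium.

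*Proof of (a).* Take $s_i^\circ=5$. For $i\ge7$, we have $S_i=0$ and $(HU^\circ)_i=h_i+h_{i-4}\ge-4$, so $\nu_i\ge1$. Since $h_7\ne0$, the map $x\mapsto(S_0x,\dots,S_6x)$ is onto, by triangularity. We can therefore choose $x^\circ$, independently of $N$, so that (19) also holds for $i\le6$.

If $w_k=\varepsilon w^\circ(1+u_k)$, the states $x(\bar u_\pm)$ change by $O(\varepsilon^2)$. By Lemma V.1(b), the same sign argument applies after reducing $\varepsilon_0$.

*Proof of (b).* Take $x^\circ=\mathbf 1$, for which $w^\circ=0$. The numbers $t_i'=(HU^\circ+S\mathbf 1)_i$ are bounded independently of $i$ and $N$. Let $l$ be the affine function with $l(1)=-t_0'$ and $l(16)=-t_4'$, and put

$$\varphi(y)=l(y)+K(y-1)(y-16)^2=\sum_{j=0}^3a_jy^j,\qquad s_i^\circ=\varphi(2^i).$$

For $y=2^i$ with $i\notin\{0,4\}$, we have $(y-1)(y-16)^2\ge y$. Hence (19) holds for a sufficiently large $K$ independent of $N$.

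Append the states $z_{k+1}^{(j)}=2^{-j}z_k^{(j)}+u_k$, for $j=1,2,3$. Use the linear stage cost $q^\top z+ru$, and no linear terminal cost. The matrix $H$ is unchanged, the control law does not depend on $z$, and the forecast is

$$s_i=r+\sum_{j=1}^3q_j\,\frac{1-2^{-j(N-1-i)}}{1-2^{-j}} .$$

With $\varepsilon=\varepsilon_08^{-N}$, choose

$$q_j=-\varepsilon a_j(1-2^{-j})2^{j(N-1)},\qquad r=\varepsilon a_0-\sum_{j=1}^3\frac{q_j}{1-2^{-j}} .$$

These coefficients are bounded independently of $N$, and they give $s_i=\varepsilon s_i^\circ$. By Lemma V.1(c), the barrier law is within $C\sqrt\mu$ of $\kappa_0$. The argument following (20) then gives three equilibria whenever $\sqrt\mu\le c\,8^{-N}$. ∎
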